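# How much tempering does the scaled Student prior need? Exact posterior error in sparse regression with random design and unknown error variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scaled Student prior in sparse linear regression with Gaussian design, when both its scale and the error variance are learned. We determine how the $\alpha$-fractional posterior changes as $\alpha$ increases to one. With $n$ observations, $d$ predictors and sparsity $s$, it attains the minimax rate if and only if $1-\alpha\gtrsim 1/\log d$. Closer to one, we find its worst-case squared error, including the constant, from a scalar equation. For three degrees of freedom, the error of the regular posterior, in units of the noise variance, is asymptotic to
$$\min\{1,\;2(3\pi/4)^{2/3}s^{2/3}d^{1/3}\log(d/s)/n\}.$$
When this reaches one, the posterior of the error variance collapses to zero, although the model is well specified. For arbitrary priors, we show that mass $e^{-K}$ near the truth makes the regular posterior consistent whenever $Kd=o(n^2)$. This condition is sharp up to a logarithm.

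## 1 Introduction

Consider the regression model
$$Y_i=X_i^\top\theta_0+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma_0^2),\qquad i=1,\dots,n,$$
where the predictors $X_i\in\mathbb R^d$ are random, $d\ge n$, the variance $\sigma_0^2$ is unknown, and $\theta_0$ has at most $s$ nonzero entries. For Gaussian predictors, the minimax squared error is of order $s\log(d/s)/n$ [3].

A fractional posterior raises the likelihood to a power $\alpha<1$. Its concentration follows from prior mass alone, with a bound proportional to $1/(1-\alpha)$ [1, 4]. Mai [15] applies this theory to the scaled Student prior of Dalalyan and Tsybakov [9], with a scale $\tau$ tuned to the design. Following [8], he also rewrites the regular posterior as a fractional posterior by rescaling the unknown variance, and argues that the two share the same rate.

The input of that argument is prior mass, which is essentially unaffected if $\tau$ receives a default hyperprior. This leads to our question. *When the scale and the variance are both learned, does the unknown variance make tempering unnecessary? If not, how close to one can $\alpha$ be?*

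We show that tempering is necessary, and we compute how much. There are two transitions. The minimax rate is lost when $1-\alpha$ falls below $1/\log d$. If $d$ is large enough, consistency is lost when $1-\alpha$ falls to $s/n$. The cause is that the signals push $\tau$ upward, after which the many small null coefficients imitate Gaussian noise and take over part of the error variance.

Several earlier results are related. Song and Liang [20] prove near-optimal regression rates for polynomial tails with a small deterministic scale. For normal means with known variance, learned scales are treated in [22] for the horseshoe, and in [19] with a hyperprior that strongly penalizes large $\tau$. In the same model, Castillo and Mismer [7] show that an empirical Bayes Laplace slab loses a subpolynomial factor. Castillo and Egels [6] pass from fractional to regular posteriors by augmenting the prior.

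The closest work is that of Wakayama [23]. For orthogonal designs, so that $d\le n$, he locates the learned scale of the horseshoe and two other priors by a balance equation. He also finds a downward shift of the variance posterior that can destroy its efficiency. Balancing signals against null coordinates in a marginal likelihood goes back at least to [14], and we use the same idea. In our setting the likelihood does not factorize, the loss is polynomial, and consistency itself can fail.

Other failures of the regular posterior arise from specially constructed priors [2], misspecified noise [12], conjugate scaling [17], or nuisance means [11]. To our knowledge, neither the exact error below nor the critical amounts of tempering were previously known.

Section 2 describes the model and the prior. Section 3 treats the fractional posterior, Section 4 treats the regular posterior, and Section 5 concludes. The proofs are in Appendix A.

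## 2 Model and method

### Notations

We write $\|\cdot\|$ for the Euclidean norm and $\phi$ for the standard normal density. Limits are taken as $n\to\infty$. The quantities $d,s,\theta_0,\alpha$ and the prior may depend on $n$, while $\sigma_0$ is fixed. A posterior *concentrates on* a sequence of sets if its mass on them tends to one in probability.

### 2.1 Model

The pairs $(Y_i,X_i)$ are i.i.d., with $X_i\sim N(0,I_d)$ independent of $\epsilon_i$, and $d\ge n$. For a prior $\pi$, the Gaussian likelihood $\mathcal L_n$ and $\alpha\in[1/2,1]$, put
$$\Pi_{n,\alpha}(d\theta,d\sigma)\propto \mathcal L_n(\theta,\sigma)^\alpha\,\pi(d\theta,d\sigma).$$
The regular posterior is $\Pi_n=\Pi_{n,1}$.

### 2.2 Prior specification

Fix $\nu>2$. The pair $(\tau,\sigma)$ has a density $\varpi$. Given this pair, the coefficients $\theta_j$ are independent with density
$$g_\tau(x)=\frac{c_\nu\tau^\nu}{(\tau^2+x^2)^{(\nu+1)/2}},\qquad c_\nu=\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}.\tag{2.1}$$
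The prior of [9, 15] has $\nu=3$, a fixed $\tau$, and a restriction to a large $\ell_1$ ball. Remark 2 covers that restriction.

## 3 Results for fractional posterior

### 3.1 Assumptions

**Assumption 1.** For some constants $c_0,C_0>0$,
$$\log d=o(s),\qquad s\log^4d=o(n),\qquad s\le d^{1-c_0},$$
and $\theta_0$ belongs to $\Theta_s=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_\infty\le d^{C_0}\}$.

We call $\theta_0$ *strong* if it has exactly $s$ nonzero entries and the smallest of them satisfies $n\theta_{0j}^2/\log d\to\infty$.

**Assumption 2.** The prior mean of $1/\sigma$ is at most $e^{o(s)}$. For each fixed $c\in(0,1)$, the infimum of $\varpi$ over $[1/d,1]\times[c,1/c]$ is at least $e^{-o(s)}$.

For example, let $\tau$ or $\tau/\sigma$ be standard half-Cauchy and independent of $\sigma^2\sim IG(a_0,b_0)$. Here $a_0$ is fixed, and $b_0$ is either fixed or equal to $n^{-1/2}$ as in [15]. These priors do not depend on $s$.

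### 3.2 Consistency results

The first theorem holds for any prior and does not use Assumptions 1 and 2.

**Theorem 3.1.** *Let $K\to\infty$ with $K=o(n)$, and suppose that*
$$\pi\big(\|\theta-\theta_0\|^2+(\sigma-\sigma_0)^2\le\sigma_0^2K/n\big)\ge e^{-K}.\tag{3.1}$$
*Then, for a universal constant $C$, the posterior $\Pi_{n,\alpha}$ concentrates on the set where*
$$\big|\sigma^2+\alpha\|\theta-\theta_0\|^2-\sigma_0^2\big|\le C\sigma_0^2\sqrt{K/n}\tag{3.2}$$
*and*
$$\|\theta-\theta_0\|^2\le C\sigma_0^2\min\Big\{\frac{K}{n(1-\alpha)},\frac{\sqrt{Kd}}{n}\Big\}.\tag{3.3}$$

The first term in (3.3) is the familiar bound of [1, 4]. The second remains finite at $\alpha=1$. It uses a quadratic statistic of the kind used for dense signals in [10, 13]. Relation (3.2) shows that error in $\theta$ is subtracted from the learned variance.

### 3.3 Concentration rates

Put $p=\min(\nu,4)$ and
$$\bar t_n=\begin{cases}\dfrac{2}{\nu-2}\Big(\dfrac{\nu}{2c_\nu}\Big)^{2/\nu}\dfrac{s^{2/\nu}d^{1-2/\nu}\log(d/s)}{n},&2<\nu<4,\\[2ex]\dfrac{\sqrt{\nu sd}}{n},&\nu\ge4.\end{cases}$$
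Let $t_n$ be the unique solution in $(0,1)$ of
$$\Big(\frac{t}{\bar t_n}\Big)^{p/2}+\frac{n(1-\alpha)}{\nu s}\,\frac{t}{1-t}=1.\tag{3.4}$$
There is no solution when $\alpha=1$ and $\bar t_n\ge1$, and we then set $t_n=1$. In all cases,
$$t_n\asymp\min\Big\{1,\ \bar t_n,\ \frac{s}{n(1-\alpha)}\Big\}.\tag{3.5}$$

Our main result is the following.

**Theorem 3.2.** *Use the prior (2.1), and let Assumptions 1 and 2 hold.*

*(i) If $\liminf(1-\alpha)\log d>0$, then for some constant $C$ the posterior $\Pi_{n,\alpha}$ concentrates on*
$$\|\theta-\theta_0\|^2\le C\sigma_0^2\,s\log(d/s)/n.$$

*(ii) If $(1-\alpha)\log d\to0$, then $nt_n/(s\log d)\to\infty$, and for every $\delta>0$ the posterior concentrates on*
$$\|\theta-\theta_0\|^2\le(1+\delta)\sigma_0^2t_n.$$
*If in addition $\theta_0$ is strong, it concentrates on*
$$\Big|\frac{\|\theta-\theta_0\|^2}{\sigma_0^2t_n}-1\Big|\le\delta,\qquad\Big|\frac{\sigma^2}{\sigma_0^2}-(1-t_n)\Big|\le\delta.$$

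The constant $C$ does not depend on the sequence $\theta_0\in\Theta_s$, so both upper bounds are uniform over $\Theta_s$.

**Corollary 3.3.** *Work under the assumptions of Theorem 3.2.*

*(a) The posterior $\Pi_{n,\alpha}$ concentrates at the minimax rate uniformly over $\Theta_s$ if and only if $\liminf(1-\alpha)\log d>0$.*

*(b) If $\theta_0$ is strong, $\bar t_n\to\infty$ and $n(1-\alpha)/s\to\kappa\in[0,\infty)$, then in posterior probability*
$$\frac{\sigma^2}{\sigma_0^2}\to\frac{\kappa}{\kappa+\nu},\qquad\frac{\|\theta-\theta_0\|^2}{\sigma_0^2}\to\frac{\nu}{\kappa+\nu}.$$

**Remark 1.** Equation (3.4) has the following informal reading. Choose $\tau$ so that the null coefficients have total prior variance $\sigma_0^2t$. Each strong signal contributes a factor $\tau^\nu$ to the marginal likelihood. Up to an additive constant, the logarithm of that likelihood is then approximately
$$\frac{\nu s}{2}\log t-\frac{\nu s}{p}\Big(\frac t{\bar t_n}\Big)^{p/2}+\frac{n(1-\alpha)}2\log(1-t).$$
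The second term is the cost of imitating noise with null coefficients, and the third is the effect of tempering. The maximizer is $t_n$.

**Remark 2.** The conclusions are unchanged if the joint prior is conditioned on $\|\theta\|_1\le C_1$, where $C_1\ge\|\theta_0\|_1+2\sigma_0\sqrt d$. Indeed, by (3.2) the unrestricted posterior already concentrates on this ball.

## 4 Results for regular posterior and for other priors

### 4.1 Result for regular posterior

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, let $\theta_0$ be strong. Then, in $\Pi_n$-probability,*
$$\frac{\|\theta-\theta_0\|^2}{\sigma_0^2\min(1,\bar t_n)}\to1,\qquad\frac{\sigma^2}{\sigma_0^2}-(1-\bar t_n)_+\to0.$$
*The regular posterior is consistent over $\Theta_s$ if and only if $\bar t_n\to0$. For $\nu=3$,*
$$\bar t_n=2(3\pi/4)^{2/3}s^{2/3}d^{1/3}\log(d/s)/n,$$
*and the condition is $s^2d\log^3d=o(n^3)$. For $\nu\ge4$, the condition is $sd=o(n^2)$.*

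For example, take $\nu=3$, $d=n^{1+c}$ and $s=n^{1-c/3}$, with any $c\in(0,1]$. For every fixed $\alpha\in[1/2,1)$, the fractional posterior attains the minimax rate. For strong $\theta_0$, the regular posterior has $\sigma^2\to0$ and $\|\theta-\theta_0\|^2\to\sigma_0^2$.

**Remark 3.** The rescaling in [15, Section 4.1] therefore cannot transfer rates from prior mass alone. With $N=n(1-\alpha)\to\infty$, it produces an inverse gamma prior with shape $N/2+a_0$ and bounded scale. This prior gives $[\sigma_0^2/2,\infty)$ mass at most $\exp\{-(1+o(1))(N/2)\log N\}$. The fractional bound divides this exponent by $N$, so the resulting bound does not tend to zero. Corollary 4.1 concerns a learned scale, and it does not contradict the statement of [15] for the fixed scale used there.

### 4.2 Result for arbitrary priors

**Corollary 4.2.** *Under the assumptions of Theorem 3.1, the regular posterior is consistent for $(\theta,\sigma)$ if $Kd=o(n^2)$. If instead the prior fixes $\sigma=\sigma_0$, the regular posterior concentrates on $\|\theta-\theta_0\|^2\le C\sigma_0^2\sqrt{K/n}$, however large $d$ is.*

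The prior (2.1) satisfies (3.1) with $K\asymp s\log d$. Taking $\nu\ge4$ shows that the condition $Kd=o(n^2)$ is sharp up to a factor $\log d$. The second assertion shows that the inconsistency requires the variance to be unknown.

## 5 Conclusion

With a learned scale and variance, the Student prior needs tempering of order $1/\log d$ to attain the minimax rate. With less tempering, (3.4) gives the exact fraction of the noise variance that moves into the coefficients in the worst case.

Our proofs use the rotation invariance of the Gaussian design, and we make no claim for the general designs of [15]. The lower bounds concern posterior draws. They do not determine the risk of the posterior mean, in which the null coefficients may largely average out.

## Appendix A Proofs

Write
$$L=\log d,\quad k=n\alpha,\quad N=n-k,\quad m=1/(\nu-2),\quad\psi(x)=x-1-\log x.$$
The density $g_\gamma$ has variance $m\gamma^2$. The abbreviation whp means with probability tending to one under the data distribution. The constants $c,C$ may change between occurrences.

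Given $\epsilon$, rotate $\mathbb R^n$ so that $\epsilon$ lies on the positive first axis. Let $z^\top$ be the first row of the rotated design matrix, and let $G$ consist of its other $n-1$ rows. The entries of $z$ and $G$ are i.i.d. $N(0,1)$ and independent of $\epsilon$. Put $\hat\sigma^2=\|\epsilon\|^2/n=\sigma_0^2(1+O_P(n^{-1/2}))$ and
$$\Delta=\frac{\sqrt\alpha(\theta-\theta_0)}{\hat\sigma},\qquad v=\frac{\sigma^2}{\hat\sigma^2},\qquad V=v+\|\Delta\|^2,\qquad u=\frac{\|\Delta\|^2}{V}.$$
Thus
$$\alpha\|\theta-\theta_0\|^2=\hat\sigma^2Vu,\qquad\sigma^2=\hat\sigma^2V(1-u).\tag{A.1}$$
The posterior is $\Lambda\,d\pi/D$, where $D=\int\Lambda\,d\pi$ and
$$\Lambda=\frac{\mathcal L_n(\theta,\sigma)^\alpha}{\mathcal L_n(\theta_0,\hat\sigma)^\alpha}=v^{-k/2}\exp\Big\{\frac k2-\frac{(\sqrt k-z^\top\Delta)^2+\|G\Delta\|^2}{2v}\Big\}.$$
Gaussian integration gives $\mathbb E_Ge^{-\|G\Delta\|^2/(2v)}=(1-u)^{(n-1)/2}$ and
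$$\mathbb E_{G,z}\Lambda=(1-u)^{N/2}e^{-k\psi(1/V)/2}.\tag{A.2}$$
For any $\lambda>0$ and $h=\lambda\Delta$, completing squares also gives
$$\mathbb E_G\Lambda=(1-u)^{\frac{N-1}2}e^{-k\psi(1/V)/2}\,e^{z^\top h-\|h\|^2/2}\exp\Big\{\frac{(\lambda V-\sqrt k)^2}{2V}-\frac{(\sqrt k-z^\top\Delta-\lambda v)^2}{2v}\Big\}.\tag{A.3}$$

### A.1 Proofs for Section 3

**Proof of Theorem 3.1.** Let $\pi'$ be the prior conditioned on the set in (3.1). The Gaussian formulas for the mean and variance of a log-likelihood ratio show that
$$\int\log\{\mathcal L_n(\theta,\sigma)/\mathcal L_n(\theta_0,\sigma_0)\}\,d\pi'$$
has mean at least $-CK$ and variance at most $CK$. Also,
$$\log\{\mathcal L_n(\theta_0,\hat\sigma)/\mathcal L_n(\theta_0,\sigma_0)\}=n\psi(\hat\sigma^2/\sigma_0^2)/2=O_P(1).$$
By Jensen's and Chebyshev's inequalities, $D\ge e^{-C'K}$ whp.

Let $T$ be a large constant. The right side of (A.2) is at most $e^{-(C'+1)K}$ if $|V-1|>T\sqrt{K/n}$ or if $Nu>TK$. By Markov's inequality given $\epsilon$, both sets have vanishing posterior mass.

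It remains to exclude the set $\{V\le2,\ nu>T\sqrt{Kd}\}$. The event $E=\{\|z\|^2\le d+\sqrt{Kd}\}$ holds whp. Tilt the law of $z$ by $\mathbb E_G\Lambda$. Under the tilted law, the component of $z$ along $\Delta$ is $N(\sqrt{ku/V},1-u)$, and the orthogonal components remain standard normal. On the set in question, the first component exceeds $\sqrt{nu}/4$ except with probability $e^{-nu/32}$. Since $\mathbb E_{G,z}\Lambda\le1$ and $\mathbb P(\chi^2_{d-1}\le d-1-x)\le e^{-x^2/(4d)}$,
$$\mathbb E_{G,z}[\Lambda\mathbf 1_E]\le e^{-TK/32}+e^{-(T/16-2)^2K/4}.$$
For large $T$, Markov's inequality applies again. The theorem follows from (A.1). ∎

**Proof of Theorem 3.2.**

*Step 0: preparation.* Let $S$ be a set of size $s$ containing the support of $\theta_0$. We work on the event $\{\|z\|_\infty\le2\sqrt L,\ 1/2\le\hat\sigma/\sigma_0\le2\}$, which holds whp.

For $\tau\in[1/d,2/d]$, the prior probability that $\|\theta_{S^c}\|^2\le8m/d$ is at least $1/2$. Each coordinate in $S$ is within $n^{-1/2}$ of its true value with probability at least $d^{-C}$. With Assumption 2, this gives (3.1) for $K=CsL$. By the preceding proof, the posterior concentrates on
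$$\mathcal V=\{|V-1|\le C\sqrt{sL/n}\},$$
where $V=1+o(1/L)$.

We compare the posterior with a reference level $t_*$. In part (i) we take $t_*=sL/n$. In part (ii) we take levels satisfying
$$nt_*/(sL)\to\infty,\qquad t_*\le\min(t_n,1-c).\tag{A.4}$$
Since $s\le d^{1-c_0}$, we have $n\bar t_n/(sL)\to\infty$. Together with (3.5), this proves the first assertion of (ii). Define
$$A=(t_*/\bar t_n)^{p/2}\le1,\qquad\gamma_*^2=\frac{kt_*}{md},\qquad b=\frac{\sqrt{k\alpha}}{\hat\sigma}\theta_0.$$
Then $1/d\le\gamma_*=o(1)$. In part (i) we have $A\to0$, and in part (ii) we have $\alpha\to1$.

For $0<\gamma<1$, put $\zeta_\gamma^2=2\nu\log(1/\gamma)$ and
$$J_0(\gamma)=\frac{2c_\nu}\nu\Big(\frac\gamma{\zeta_\gamma}\Big)^\nu\quad(\nu<4),\qquad J_0(\gamma)=\frac{m^2\gamma^4}4\quad(\nu\ge4).$$
If $\nu\ge4$, then $dJ_0(\gamma_*)=\alpha^2\nu sA/4$. If $\nu<4$, then
$$dJ_0(\gamma_*)=sA\Big\{\frac{2\alpha\log(d/s)}{\zeta_{\gamma_*}^2}\Big\}^{\nu/2},\qquad\zeta^2_{\gamma_*}=2\log\frac ds+2\log\frac1A+O(\log L).$$
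In both cases,
$$dJ_0(\gamma_*)=\nu sA/p+o(s),\qquad d\gamma_*^4=O(s),\qquad d\gamma_*^\nu=O(sL^2).\tag{A.5}$$

Write $x=\gamma^2/\gamma_*^2$. The ratio $J_0(\gamma)/J_0(\gamma_*)$ is at least $x^{p/2}$ for $x\ge1$, and equals $x^{p/2}+o(1)$ uniformly for $x\le1$. By convexity of $x^{p/2}$,
$$dJ_0(\gamma)\ge\frac{\nu sA}p+\frac{\nu sA}2(x-1)-o(s)(1+x).\tag{A.6}$$
Finally, define
$$\ell_{\gamma,\beta}(z_j;b_j)=\int e^{z_jh-h^2/2+\beta h^2}g_\gamma(b_j+h)\,dh,$$
$$Z(\gamma,\beta)=\prod_{j\notin S}\ell_{\gamma,\beta}(z_j;0),\qquad Z_S=\prod_{j\in S}\ell_{\gamma_*,0}(z_j;b_j).$$

*Step 1: the denominator.* We show that whp
$$D\ge Z_S(1-u_*)^{N/2}e^{-\nu sA/p-o(s)},\qquad u_*=(1+o(1))t_*+CsL/n.\tag{A.7}$$
Take $\lambda=\sqrt k$. Given $\tau$, the coordinates of $b+h$ are i.i.d. with density $g_\gamma$, where $\gamma=\lambda\sqrt\alpha\,\tau/\hat\sigma$. Let $Q$ and $\mathcal H$ be as in Lemma 4. Restrict the integral defining $D$ to
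$$\gamma\in[\gamma_*,(1+1/d)\gamma_*],\qquad h\in\mathcal H,\qquad V\in[1,1+1/n].$$

On this set, $u\le u_*$, $c\le v\le2$ and $\tau\in[1/d,1]$. Since $\gamma g_\gamma$ increases with $\gamma$, the density of $h$ is at least $e^{-1}\prod_jg_{\gamma_*}(b_j+h_j)$. By Assumption 2 and $L=o(s)$, the restrictions on $\tau$ and $\sigma$ cost a factor $e^{-o(s)}$. Moreover,
$$\sqrt k-z^\top\Delta-\lambda v=\sqrt k(1-V)+(\|h\|^2-z^\top h)/\sqrt k=o(\sqrt s).$$

With $a=\Delta/\sqrt v$ and the notation of Lemma 5, we have $\Lambda=W_a(G)\,\mathbb E_G\Lambda$. Hence (A.3) gives
$$D\ge e^{-o(s)}(1-u_*)^{N/2}Z_S\,Z(\gamma_*,0)\,Q(\mathcal H)\int W_a(G)\,\mu(da).$$
Here $\mu$ is the law of $a$ when $h\sim Q(\cdot\mid\mathcal H)$ and $V$ is independently uniform on $[1,1+1/n]$. This law does not depend on $G$. On its support, $\|a\|\le C$ and $2n\langle a,a'\rangle^2\le C\langle h,h'\rangle^2/n$.

Lemmas 4 and 5 show that the last integral is at least $e^{-o(s)}$ whp. Lemma 2(c) then gives (A.7).

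*Step 2: the numerator.* Divide the range of $V$ in $\mathcal V$ into at most $n$ intervals of length at most $1/n$. On the interval with left endpoint $V_i$, take $\lambda=\sqrt k/V_i$, and define $h=\lambda\Delta$, $\gamma=\lambda\sqrt\alpha\,\tau/\hat\sigma$ and $x=\gamma^2/\gamma_*^2$. The standardized signal is now $b'=b/V_i$. By (A.3),
$$\mathbb E_G\Lambda\le\frac C\sigma(1-u)^{N/2}e^{z^\top h-\|h\|^2/2},\qquad\|h\|^2=(1+o(1))ku.\tag{A.8}$$
To use (A.8), we integrate over all $h\in\mathbb R^d$, integrate over $(\tau,\sigma)$, sum over the intervals, and apply Markov's inequality in $G$. The last three operations cost $e^{o(s)}$, by Assumption 2.

First fix any $\gamma_0>0$. By Lemma 2(b) and Lemma 3(a), the integral of $\Lambda$ over $\mathcal V\cap\{\gamma>\gamma_0\}$ is whp at most $Z_Se^{CsL-cd}$. Since $Nt_*=O(sL)$, (A.7) gives $D\ge Z_Se^{-CsL}$. As $sL=o(d)$, this region has vanishing posterior mass.

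Next let $\kappa$ be a bounded deterministic sequence, which in part (i) is a negative constant. Put $y=u/t_*$, and fix an interval $I\subset(0,\infty)$ and $\eta>0$. We claim that, for small enough $\gamma_0$, the region $\mathcal R_I=\mathcal V\cap\{\gamma\le\gamma_0,\ x\in I\}$ satisfies whp
$$\int_{\mathcal R_I}\frac{\Lambda\,e^{\kappa sy}}{(1-u)^{N/2}}\,d\pi\le Z_Se^{-\nu sA/p}\sup_{x\in I}\Big[(F(x)+\eta)\,e^{-\frac{\nu A}2(x-1)+\kappa x+\eta(1+x)}\Big]^s.\tag{A.9}$$
Here $F(x)=x^{\nu/2}$ if $x\ge1$ or if $\theta_0$ is strong, and $F(x)=C$ otherwise.

To prove the claim, take a small $\eta'>0$ and put $\beta=(\kappa+\eta')s/(kt_*)$. Then $e^{\kappa sy}\le e^{\beta\|h\|^2}$ for large $n$. Also $\beta\to0$, $\beta_+L\to0$, and $\beta md\gamma^2=(\kappa+\eta')sx$. The integral over $h$ is
$$Z(\gamma,\beta)\prod_{j\in S}\ell_{\gamma,\beta}(z_j;b'_j).$$
Lemma 2(a) and (A.6) bound the first factor, and Lemma 3(b) bounds the second. This proves (A.9).

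*Step 3: part (i).* Put $\omega=(1-\alpha)L\ge c_1>0$, so that $Nt_*=\omega s$. By (A.7), $D\ge Z_Se^{-C\omega s-o(s)}$. On $\{y\ge T\}$,
$$(1-u)^{N/2}\le e^{-\omega sT/4}e^{-c_1sy/4}.$$
Apply (A.9) with $I=(0,\infty)$, $\kappa=-c_1/4$ and $\eta=c_1/8$. The supremum is at most $e^{Cs}$. The posterior mass of $\mathcal R_I\cap\{y\ge T\}$ is therefore at most $\exp\{s(C+C\omega-T\omega/4)\}$, which vanishes for large $T$. Part (i) follows from (A.1) and $L\le\log(d/s)/c_0$.

*Step 4: part (ii).* Let $t_*$ satisfy (A.4), and put $B=Nt_*/\{\nu s(1-t_*)\}$. Then $A+B\le1$, with equality if $t_*=t_n<1$. Concavity of the logarithm gives
$$(1-u)^{N/2}\le(1-t_*)^{N/2}e^{-\nu sB(y-1)/2}.$$
Since $Nt_*\le\nu s$ and $u_*=(1+o(1))t_*$, we also have $(1-u_*)^{N/2}=(1-t_*)^{N/2}e^{o(s)}$. For a fixed real $\xi$, take $\kappa=\xi-\nu B/2$ in (A.9) and divide by (A.7). Whp,
$$\int_{\mathcal R_I}e^{\xi sy}\,d\Pi_{n,\alpha}\le\sup_{x\in I}\Big[(F(x)+\eta)\,e^{-\frac\nu2(A+B)(x-1)+\xi x+\eta(2+x)}\Big]^s.\tag{A.10}$$

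Fix $\delta\in(0,1)$. We first show that the posterior concentrates on $u\le(1+\delta)t_n$. This is trivial for those $n$ with $(1+\delta)t_n\ge1$. For the others take $t_*=t_n$, so that $A+B=1$.

- On $I=(1+\delta/2,\infty)$, take $\xi=0$. The logarithm of the bracket in (A.10) is at most $-\nu\psi(x)/2+\eta(3+x)$. For small $\eta$, this is bounded above by a negative constant.
- On $I=(0,1+\delta/2]$, take $\xi=T$. The posterior mass of $\mathcal R_I\cap\{y>1+\delta\}$ is at most $e^{s(C-T\delta/2)}$, which vanishes for large $T$.

Now let $\theta_0$ be strong, and take $t_*=(1-\delta)t_n$.

- On $I=(0,1-\delta/2]$, take $\xi=0$. Since $A+B\le1$, the bracket is at most $e^{3\eta}\{e^{-\nu\psi(1-\delta/2)/2}+\eta e^{\nu/2}\}$. This is less than one for small $\eta$.
- On $I=(1-\delta/2,\infty)$, take $\xi=-T$. Here $x-(1-\delta)\ge\delta x/2$. The posterior mass of $\mathcal R_I\cap\{y<1-\delta\}$ is thus at most $\sup_{x\ge1/2}e^{sx(C-T\delta/2)}$, which vanishes for large $T$.

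So the posterior also concentrates on $u\ge(1-\delta)^2t_n$. Since $\delta$ is arbitrary and $\alpha\to1$, (A.1) completes the proof. ∎

**Proof of Corollary 3.3.** Sufficiency in (a) is Theorem 3.2(i). For necessity, pass to a subsequence along which $(1-\alpha)L\to0$, and apply part (ii) to a vector with $s$ entries equal to one. In (b), we have $(1-\alpha)L=O(sL/n)\to0$, and (3.4) gives $t_n\to\nu/(\kappa+\nu)$. ∎

### A.2 Proofs for Section 4

For $\alpha=1$ we have $t_n=\min(1,\bar t_n)$. Corollary 4.1 therefore follows from Theorem 3.2(ii) and $c_3=2/\pi$. Corollary 4.2 follows from (3.2) and (3.3) with $\alpha=1$. ∎

### A.3 Useful lemmas

Lemmas 2–4 use the setting of Step 0. In one-dimensional statements $z$ is a scalar, which is standard normal inside expectations. Let $H\sim g_\gamma$ and $w\sim N(0,1)$ be independent. Put $M_\gamma=g_\gamma*\phi$ and
$$\ell(z)=\ell_{\gamma,0}(z;0)=\frac{M_\gamma(z)}{\phi(z)}=\mathbb E_H[\cosh(zH)e^{-H^2/2}]\ge1-\frac{m\gamma^2}2.$$
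Since $\mathbb E\ell=1$, the Kullback–Leibler divergence $J(\gamma)=-\mathbb E\log\ell$ equals $\mathbb E\psi(\ell)$.

**Lemma 1.** *As $\gamma\to0$, $J(\gamma)/J_0(\gamma)\to1$.*

*Proof.* Write $\ell=1+f_1+f_2$, where $f_2(z)=\mathbb E_H[\cosh(zH)e^{-H^2/2};|H|>1]$. For $|h|\le1$ we have $|\cosh(zh)e^{-h^2/2}-1|\le h^2e^{|z|}$. Hence
$$-C\gamma^2\le f_1\le C\gamma^2e^{|z|},\qquad0\le f_2\le C\gamma^\nu e^{z^2/2}.$$
By dominated convergence, $f_1/\gamma^2\to m(z^2-1)/2$ pointwise and in $L^2(\phi)$.

Fix $\delta\in(0,1/2)$, write $\zeta=\zeta_\gamma$, and let $E=\{|z|\le(1-\delta)\zeta\}$. Then
$$\mathbb E[f_2^2;E]\le C\zeta\gamma^{2\nu-\nu(1-\delta)^2}=o(J_0),$$
$$\mathbb E[f_2;E^c]=\mathbb P(|H|>1,\ |H+w|>(1-\delta)\zeta)\le\mathbb P(|H|>(1-2\delta)\zeta)+C\gamma^{\nu+\nu\delta^2}.$$
Since $\psi'\le1$, we have $\psi(\ell)\le\psi(1+f_1+f_2\mathbf 1_E)+f_2\mathbf 1_{E^c}$. Also $\psi(1+f)\le(1+o(1))f^2/2$ for $f\ge-C\gamma^2$. Therefore
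$$J\le(1+o(1))m^2\gamma^4/4+\mathbb P(|H|>(1-2\delta)\zeta)+o(J_0).$$
Now use $\mathbb P(|H|>r)\sim(2c_\nu/\nu)(\gamma/r)^\nu$ as $r/\gamma\to\infty$. The first term dominates when $\nu\ge4$, and the second dominates when $\nu<4$. Letting $\delta\downarrow0$ gives the upper bound.

For $\nu\ge4$, the lower bound follows from Fatou's lemma. For $\nu<4$, put
$$p_0=\mathbb P(|w|>(1+\delta)\zeta)\le2\gamma^{\nu(1+\delta)^2},\qquad p_1=\mathbb P(|H+w|>(1+\delta)\zeta).$$
Then $p_1\ge(1-o(1))\mathbb P(|H|>(1+2\delta)\zeta)$, so $p_1/p_0\to\infty$. Jensen's inequality on $\{|z|>(1+\delta)\zeta\}$ gives $J\ge p_0\psi(p_1/p_0)\sim p_1$. Let $\delta\downarrow0$. ∎

**Lemma 2 (null coordinates).** *Let $\beta$ be deterministic, with $\beta\to0$ and $\beta_+L\to0$.*

*(a) For each $\eta>0$ there is $\gamma_0>0$ such that whp, simultaneously for all $\gamma\le\gamma_0$,*
$$\log Z(\gamma,\beta)\le-(1-\eta)dJ_0(\gamma)+(\beta+\eta|\beta|)md\gamma^2+\eta s.$$

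*(b) For each $\gamma_0>0$ there is $c>0$ such that whp $\sup_{\gamma\ge\gamma_0}Z(\gamma,0)\le e^{-cd}$.*

*(c) Whp, $\log Z(\gamma_*,0)\ge-\nu sA/p-o(s)$.*

*Proof.* Rounding $\gamma$ up to the grid $\{(1+1/d)^i:i\in\mathbb Z\}$ decreases $Z(\gamma,\beta)$ by at most a factor $e$. If $\gamma\le d^{-2}$ and $|z|\le2\sqrt L$, then
$$\ell_{\gamma,\beta}(z;0)\le1+m\gamma^2e^{|z|}+C\gamma^\nu d^3=1+O(1/d),$$
so (a) holds in that range. The interval $[d^{-2},2\gamma_0]$ contains $e^{o(s)}$ grid points. It is thus enough to prove (a) at each of them, with failure probability $O(e^{-cs})$.

Fix a small $\rho>0$. The function $x-1-(x^\rho-1)/\rho$ vanishes at one together with its first derivative, and its second derivative is $(1-\rho)x^\rho\psi''(x)$. Since $\ell\ge1-m\gamma^2/2$, it follows that $\mathbb E\ell^\rho\le1-\rho(1-2\rho)J$ for small $\gamma$. By Markov's inequality,
$$\log Z(\gamma,0)\le-(1-2\rho)(d-s)J+\eta s/3$$
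except with probability $e^{-\rho\eta s/3}$.

Next set $R(z)=\ell_{\gamma,\beta}(z;0)/\ell(z)$ for $|z|\le2\sqrt L$, and $R(z)=1$ otherwise. Then
$$\mathbb ER-1=\mathbb E\Big[\frac{e^{\beta H^2}-1}{\ell(H+w)};\ |H+w|\le2\sqrt L\Big].$$
Suppose $\beta>0$. For $|H|\le4\sqrt L$, the numerator is at most $(1+o(1))\beta H^2$. For larger $|H|$, the numerator times the conditional probability of the event is at most $\beta H^2e^{\beta H^2-H^2/8}\le\beta H^2$.

Suppose $\beta<0$. The integrand is nonpositive, so we may restrict it to $\{|H|\le1,|w|\le T\}$, with $T$ a large constant. On this set $\ell(H+w)\to1$ uniformly as $\gamma\to0$, the numerator is $(1+o(1))\beta H^2$, and $\mathbb E[H^2;|H|\le1]\sim m\gamma^2$.

In both cases $\mathbb ER\le1+(\beta+\eta|\beta|/2)m\gamma^2$ for small $\gamma_0$ and large $n$. Apply Markov's inequality to $\prod_{j\notin S}R(z_j)$, with slack $e^{\eta s/3}$. Together with Lemma 1 and $s=o(d)$, this proves (a).

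For (b), the affinity $\mathbb E\ell^{1/2}=\int\sqrt{M_\gamma\phi}$ is continuous in $\gamma$, less than one, and $O(\gamma^{-1/2})$. It is therefore at most $(2+\gamma)^{-2c}$ on $[\gamma_0,\infty)$, for some $c>0$. Hence
$$\mathbb P\big(Z(\gamma,0)>(2+\gamma)^{-2c(d-s)}\big)\le(2+\gamma)^{-c(d-s)}.$$
The sum of these probabilities over the grid tends to zero.

For (c), use $\log^2x\le C\psi(x)$ for $x\ge1/2$. The variable $\log Z(\gamma_*,0)$ has mean $-(d-s)J(\gamma_*)$ and variance $O(s)$. Conclude by Lemma 1, (A.5) and Chebyshev's inequality. ∎

**Lemma 3 (signal coordinates).** *Let $|z|\le2\sqrt L$, $|b|\le d^{C}$, $b'=b(1+o(1/L))$ and $\beta_+L\to0$. The following bounds are uniform.*

*(a) For all $\gamma$, $\ell_{\gamma,0}(z;b')\le d^{C'}\ell_{\gamma_*,0}(z;b)$. For a large constant $C_2$, the probability density proportional to $\phi(z-h)g_{\gamma_*}(b+h)$ gives mass at most $1/d$ to $\{|h|>C_2\sqrt L\}$.*

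*(b) With $x=\gamma^2/\gamma_*^2$,*
$$\ell_{\gamma,\beta}(z;b')\le\{(1+o(1))F(x)+o(1)\}\,\ell_{\gamma_*,0}(z;b),$$
*where $F(x)=x^{\nu/2}$ if $x\ge1$ or $b^2/L\to\infty$, and $F(x)=C$ otherwise.*

*Proof.* Write $M_*=M_{\gamma_*}$. We have $\phi(z)\ell_{\gamma,0}(z;b)=M_\gamma(b+z)\le1$. Integration over $|\theta-r|\le1$ gives
$$M_*(r)\ge c\gamma_*^\nu(1+|r|)^{-\nu-1}.\tag{A.11}$$
Thus $M_*(b+z)\ge d^{-C'}$. For $|h|>C_2\sqrt L$ and large $C_2$, we have $\phi(z-h)e^{\beta_+h^2}\le d^{-C'-1}$. This proves (a). Since $e^{\beta h^2}\le1+o(1)$ for the remaining $h$, it also reduces (b) to a bound on $M_\gamma(b'+z)/M_*(b+z)$.

We first replace $b'$ by $b$. Let $\theta$ have density $\phi(r-\theta)g_{\gamma_*}(\theta)/M_*(r)$. Then
$$(\log M_*)'(r)=\mathbb E(\theta-r)=\mathbb E[(\log g_{\gamma_*})'(\theta)].$$
Let $C_3$ be large. If $|r|\le C_3\sqrt L$, Jensen's inequality gives $e^{\mathbb E(\theta-r)^2/2}\le1/M_*(r)\le d^C$, so the derivative is $O(\sqrt L)$. If $|r|>C_3\sqrt L$, then (A.11) gives
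$$\mathbb P(|\theta|\le|r|/2)\le e^{-r^2/8}/M_*(r)\le\gamma_*/|r|.$$
As $|(\log g_{\gamma_*})'(\theta)|\le(\nu+1)/\max(|\theta|,\gamma_*)$, the derivative is then $O(1/|r|)$. Hence $|(\log M_*)'(r)|\le CL/(\sqrt L+|r|)$ for all $r$. It follows that $M_*(b'+z)=(1+o(1))M_*(b+z)$.

It remains to compare $M_\gamma(r)$ with $M_*(r)$ at $r=b'+z$. If $x\ge1$, then $g_\gamma\le x^{\nu/2}g_{\gamma_*}$ everywhere.

If $x<1$, then $g_\gamma\le g_{\gamma_*}$ on $\{|\theta|\ge\gamma_*\}$. By symmetry, the region $\{|\theta|<\gamma_*\}$ contributes at most $\phi(r)\cosh(r\gamma_*)$ to $M_\gamma(r)$. This is at most $CM_*(r)$, as one sees by restricting the integral defining $M_*$ to $\gamma_*\le|\theta|\le2\gamma_*$.

Finally, suppose that $x<1$ and $b^2/L\to\infty$. The region $\{|\theta|\le|r|/2\}$ contributes at most $e^{-r^2/8}=o(M_*(r))$. On its complement, $g_\gamma\le(1+o(1))x^{\nu/2}g_{\gamma_*}$. ∎

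**Lemma 4 (a typical set).** *Let $Q$ be the product probability measure with density*
$$\frac{e^{z^\top h-\|h\|^2/2}\prod_jg_{\gamma_*}(b_j+h_j)}{Z_S\,Z(\gamma_*,0)}.$$
*There are a deterministic $u_*=(1+o(1))t_*+CsL/n$ and a set $\mathcal H$, depending only on $(\epsilon,z)$, on which*
$$\|h\|^2\le ku_*,\qquad\big|z^\top h-\|h\|^2\big|=o(\sqrt{ns}).$$
*For each fixed $\xi>0$, whp $Q(\mathcal H)\ge1/2$ and*
$$\iint_{\mathcal H^2}e^{\xi\langle h,h'\rangle^2/n}\,dQ\,dQ\le e^{o(s)}.$$

*Proof.* By Assumption 1, we can choose $r_n$ with $sL^2+\sqrt n=o(r_n)$ and $r_n=o(\sqrt{ns})$. Let $\mathcal H$ be defined by
$$\|h\|^2\le ku_*,\qquad\big|z^\top h-\|h\|^2\big|\le r_n,\qquad\sum_{j\in S\text{ or }|h_j|>1}h_j^2\le r_n.$$
By Lemma 3(a), the coordinates in $S$ contribute $O(sL)$ to each expression, except with $Q$-probability $s/d$.

Now draw $z$, and then draw $h$ from $Q$. The pairs $(z_j,h_j)$, $j\notin S$, are i.i.d. with density $\phi(z-h)g_{\gamma_*}(h)/\ell(z)$. This is at most $1+o(1)$ times the density of $(H+w,H)$, taken at $\gamma=\gamma_*$.

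In particular, the variables $h_j^2/\gamma_*^2$ are uniformly integrable, with mean at most $(1+o(1))m$. The weak law of large numbers gives $\sum_{j\notin S}h_j^2\le(1+o_P(1))kt_*$. This yields the first condition for a suitable $u_*$. The third follows from $\mathbb E[h_j^2;|h_j|>1]\le C\gamma_*^\nu$ and (A.5).

For the second condition, $\sum_{j\notin S}h_j(z_j-h_j)$ has variance at most $2md\gamma_*^2\le2n$. Each summand has mean $\mathbb E[Hw\{1/\ell(H+w)-1\}]$. The part of this mean with $|H|>1$ is $O(\gamma_*^\nu)$. The rest is $\mathbb E[f(z)\{1/\ell(z)-1\}]$, where
$$f(z)=\mathbb E_H\big[\{zH\sinh(zH)-H^2\cosh(zH)\}e^{-H^2/2};\ |H|\le1\big].$$
We have $|f(z)|\le C\gamma_*^2e^{2|z|}$ and $(1/\ell-1)^2\le C\psi(\ell)$. By the Cauchy–Schwarz inequality, this part is $O(\gamma_*^2\sqrt{J(\gamma_*)})=O(s/d)$. The sum is therefore $O_P(sL^2+\sqrt n)$, and $Q(\mathcal H)\to1$ in probability.

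For the last assertion, put $\tilde h_j=h_j\mathbf 1\{j\notin S,|h_j|\le1\}$, $U=|\langle h,h'\rangle|$ and $\tilde U=|\langle\tilde h,\tilde h'\rangle|$. On $\mathcal H^2$ we have $U\le n$. We also have $U\le\tilde U+2r_n$ there, because $|h_jh_j'|\le\max(h_j^2,h_j'^2)$.

By symmetry of $g_{\gamma_*}$, both $|\mathbb E_Q\tilde h_j|$ and $\mathbb E_Q\tilde h_j^2$ are at most $C\gamma_*^2e^{|z_j|}$. Using $e^{\pm2\xi t}\le1\pm2\xi t+C_\xi t^2$ for $|t|\le1$, independence and (A.5), we obtain
$$\mathbb E_{Q\otimes Q}\,e^{2\xi\tilde U}\le2\exp\Big(C_\xi\gamma_*^4\sum_je^{2|z_j|}\Big)=e^{O_P(s)}.$$
If $U>6r_n$ on $\mathcal H^2$, then $U^2/n\le U\le2\tilde U-2r_n$. The double integral is therefore at most $e^{36\xi r_n^2/n}+e^{O_P(s)-2\xi r_n}$, which is at most $e^{o(s)}$ whp. ∎

The last lemma adapts Talagrand's combination of a second moment bound with Gaussian concentration [21]; see also [5].

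**Lemma 5.** *Let $\mu$ be a probability measure on $\{a\in\mathbb R^d:\|a\|\le R\}$, where $R\ge1$. Suppose that $\iint e^{2n\langle a,a'\rangle^2}d\mu\,d\mu\le e^K$, where $K\ge1$. Put*
$$W_a(G)=(1+\|a\|^2)^{(n-1)/2}e^{-\|Ga\|^2/2},\qquad W=\int W_a\,d\mu.$$
*Then $\mathbb P(\log W\ge-C_RK)\ge1-e^{-K}$, where $C_R$ depends only on $R$.*

*Proof.* Let $\Gamma$ be the Gram matrix of $(a,a')$. Put $q=\langle a,a'\rangle$, $\rho=R^{-2}$ and
$$\Omega=\begin{pmatrix}1&-\rho q\\-\rho q&1\end{pmatrix}.$$
Since $\Gamma$ and $\Omega$ are positive semidefinite,
$$1\le\det(I+\Gamma\Omega)=(1+\|a\|^2)(1+\|a'\|^2)-q^2(1+2\rho+\rho^2\det\Gamma).$$
Integrating over the rows of $G$ gives
$$\mathbb E\big[W_aW_{a'}e^{\rho q\langle Ga,Ga'\rangle}\big]\le(1+4q^2)^{(n-1)/2}\le e^{2nq^2}.$$
The squared Frobenius norm $\|\nabla\log W\|_F^2$ is the average of $q\langle Ga,Ga'\rangle$ over two independent draws from $W_a\,d\mu/W$. By Jensen's inequality,
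$$\mathbb E\big[W^2e^{\rho\|\nabla\log W\|_F^2}\big]\le e^K.$$
Since $\mathbb EW=1$, the Paley–Zygmund inequality gives $\mathbb P(W\ge1/2)\ge e^{-K}/4$. By Markov's inequality, the set
$$E=\{W\ge1/2,\ \rho\|\nabla\log W\|_F^2\le6K\}$$
then has probability at least $e^{-K}/8$.

The Gaussian concentration inequality of [16] states that $\mathbb P(E)\,\mathbb P(\operatorname{dist}(G,E)>r)\le e^{-r^2/4}$. So, with probability at least $1-e^{-K}$, there is $G_0\in E$ with $\|G-G_0\|_F^2\le20K$. Jensen's inequality under $W_a(G_0)\,d\mu/W(G_0)$ now gives
$$\log W(G)\ge\log W(G_0)+\langle\nabla\log W(G_0),G-G_0\rangle-\tfrac12R^2\|G-G_0\|_F^2\ge-C_RK.\qquad∎$$

## References

1. P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.*, 2020.
2. A. Barron, M. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 1999.
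3. P. Bellec, G. Lecué and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.
4. A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. *Ann. Statist.*, 2019.
5. P. Carmona and Y. Hu. On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Related Fields*, 2002.
6. I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. arXiv:2406.03369.
7. I. Castillo and R. Mismer. Empirical Bayes analysis of spike and slab posterior distributions. *Electron. J. Stat.*, 2018.
8. A. Chakraborty, A. Bhattacharya and B. Mallick. Bayesian sparse multiple regression for simultaneous rank reduction and variable selection. *Biometrika*, 2020.
9. A. Dalalyan and A. Tsybakov. Mirror averaging with sparsity priors. *Bernoulli*, 2012.
10. L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
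11. G. Finocchio and J. Schmidt-Hieber. Bayesian variance estimation in the Gaussian sequence model with partial information on the means. *Electron. J. Stat.*, 2020.
12. P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.*, 2017.
13. Y. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.
14. I. Johnstone and B. Silverman. Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.*, 2004.
15. T. T. Mai. Adaptive posterior concentration rates for sparse high-dimensional linear regression with random design and unknown error variance. arXiv preprint, May 2024.
16. B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.
17. G. Moran, V. Ročková and E. George. Variance prior forms for high-dimensional Bayesian variable selection. *Bayesian Anal.*, 2019.
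18. R. Paley and A. Zygmund. On some series of functions (3). *Proc. Cambridge Philos. Soc.*, 1932.
19. Q. Song. Bayesian shrinkage towards sharp minimaxity. *Electron. J. Stat.*, 2020.
20. Q. Song and F. Liang. Nearly optimal Bayesian shrinkage for high-dimensional regression. *Sci. China Math.*, 2023.
21. M. Talagrand. *Spin Glasses: A Challenge for Mathematicians.* Springer, 2003.
22. S. van der Pas, B. Szabó and A. van der Vaart. Adaptive posterior contraction rates for the horseshoe. *Electron. J. Stat.*, 2017.
23. T. Wakayama. Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493, 2026.
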